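\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PC}{\mathrm{PC}}
\newcommand{\LPC}{\mathrm{LPC}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{Normalized Maximum Likelihood Code Length of Smooth Models with Drifting Parameters:\\ The Sharp Constant in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rissanen's formula evaluates the normalized maximum likelihood code length when the parameter is constant in time. We derive its leading-order counterpart for a drifting parameter. Consider $n$ independent observations from a fixed smooth $d$-parameter model with a compact full-dimensional parameter set, nonsingular Fisher information, and exponentially integrable log-likelihood derivatives. If the parameter may follow any path of Fisher length at most $V$, where $n^{-1/2}\ll V\ll n$, then the minimax regret is
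\[
\tfrac d2\log n+\big(\tfrac32+o(1)\big)(u_dV)^{2/3}n^{1/3}.
\]
The constant $u_d$ depends only on $d$. It is given by the largest real zero of an explicit $d\times d$ determinant of Bessel functions, and $u_d/d\to1/2$. The proof rests on an exact formula for the $d$-variate normal location family with a path-length penalty, which reduces the normalizing integral to a linear recursion on $d+1$ functions of one variable.
\end{abstract}

\section{Introduction}
\subsection{Background and Our Contribution}
For a class of densities, the normalized maximum likelihood (NML) code has the smallest possible worst-case regret. This regret is the logarithm of the integral of the maximized likelihood \cite{Sht}, and the integral is called the parametric complexity (PC). For a regular i.i.d.\ model with $d$ parameters and Fisher information $I$, Rissanen \cite{Ris} proved that
\begin{equation}\label{eq:ris}
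\log\PC=\frac d2\log\frac n{2\pi}+\log\int\sqrt{\det I(\theta)}\,d\theta+o(1).
\end{equation}
Suzuki and Yamanishi \cite{SY} sought a single method that yields both \eqref{eq:ris} and exact values. They wrote the PC as an integral over $\theta$ of the density of the maximum likelihood estimator at $\theta$, and expressed that density by Fourier inversion.

Both results concern a constant parameter. To describe a source that changes gradually, one lets the $i$th observation have its own parameter $\theta_i$ and bounds the length of the path $\theta_1,\dots,\theta_n$ by $V$. The logarithm of the PC is then also the minimax dynamic regret of sequential prediction under logarithmic loss. The methods above no longer apply directly. There are $nd$ parameters, and the estimator typically lies on a nonsmooth part of the boundary of the constraint set, so it has no density.

This paper determines the PC of this class to leading order, including the constant, for smooth models with any number of parameters. Our starting point is the method of \cite{SY}. The density of the estimator is the density of the score at zero, weighted by the determinant of the Hessian. We retain the whole distribution of the score, weighted by each coefficient of the characteristic polynomial of the Hessian. For the normal family, these $d+1$ weighted distributions evolve linearly in time, although maximization over paths is nonlinear. The PC is thereby governed by an eigenvalue problem, which we solve.

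\subsection{Significance of This Paper}
\subsubsection{Asymptotic Formula for Drifting Parameters}
Under the smoothness, integrability and compactness conditions of Assumption~\ref{as:main}, and for $n^{-1/2}\ll V\ll n$, Theorem~\ref{th:main} gives
\[
\log\PC=\frac d2\log n+\Big(\frac32+o(1)\Big)(u_dV)^{2/3}n^{1/3}.
\]
Length is measured in the Fisher metric, so the statement does not depend on the parametrization. The model need not be an exponential family, and its log-likelihood need not be concave. For example, all such two-parameter models share the constant $u_2\approx1.888$, the positive root of the Bessel function equation $(u^2+2)I_1(u)=2uI_0(u)$. One code attains the formula without knowing $V$.

\subsubsection{Exact Calculation Formula for the Normal Family}
For the $d$-variate normal location family with a Euclidean path-length penalty, Theorem~\ref{th:exact} gives the complexity exactly for every $n$. The main difficulty lies in $d\ge2$, where the penalty couples the coordinates and the problem does not split into scalar ones.

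\subsection{Related Work}
\subsubsection{Asymptotic Formula for Drifting Parameters}
Merhav \cite{Mer} treated sources with a fixed number of abrupt changes, and Koolen and de Rooij \cite{KR} bounded the regret under drift on a grid. For exp-concave losses, Baby and Wang \cite{BW} established the dynamic regret rate $n^{1/3}V^{2/3}$ up to logarithmic factors. Zhang, Zhao and Sugiyama \cite{ZZS} proved the bound $O(d\log n\,(1+n^{1/3}V^{2/3}))$ for smooth mixable losses. More recent work determines the dependence on the dimension for exp-concave losses \cite{Li} and treats portfolios with a Jensen--Shannon path length \cite{ZWZJ}, again up to logarithmic factors. These results cover losses that we do not consider, but they do not identify a leading constant.

\subsubsection{Exact Calculation Formula for the Normal Family}
Exact values for constant parameters appear in \cite{HY,SY}. For normal location models the PC is the Wills functional, which for a convex class is a sum of intrinsic volumes \cite{Vit,Mou}. All intrinsic volumes are known for scalar monotone functions \cite{GV} and scalar Lipschitz functions \cite{KZ}. For the scalar total variation ball, \cite{KZ} computes the first one. We obtain the logarithmic growth of the Wills functional of the vector-valued total variation ball.

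Several of our tools are borrowed. The recursion \eqref{eq:dp} is the vector form of the dynamic program for the fused lasso \cite{Joh}. The integrals \eqref{eq:Z} are Hessian valuations in the sense of Colesanti, Ludwig and Mussnig \cite{CLM}. The reduction to the normal family combines local asymptotic normality \cite{vdV} with a block argument of the kind used for Pickands constants \cite{Pic}.

\section{Normalized Maximum Likelihood Code Length}
Let $p_\theta$, $\theta\in\Theta\subset\R^d$, be densities with respect to a $\sigma$-finite measure $dy$, and let $\rho$ be a metric on $\Theta$. Logarithms are natural, and $c,C$ denote positive constants whose values may change.

\begin{definition}
The PC of a set $\mathcal A\subset\Theta^n$ of paths is
\[
\PC(\mathcal A)=\int\sup_{\theta^n\in\mathcal A}\prod_{i=1}^np_{\theta_i}(y_i)\,dy^n .
\]
The NML code length of $y^n$ is $-\log\sup_{\theta^n\in\mathcal A}\prod_ip_{\theta_i}(y_i)+\log\PC(\mathcal A)$. We write $\PC_n(V)$ for the PC of the set of paths with $\len(\theta^n):=\sum_{i<n}\rho(\theta_i,\theta_{i+1})\le V$.
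\end{definition}

\begin{remark}\label{rm:rules}
The PC is subadditive under unions and multiplicative under products. It also obeys a \emph{continuation rule}. If every path in $\mathcal A$ is continued by a set of paths whose PC is at least $b$, then the resulting set has PC at least $b\,\PC(\mathcal A)$. To see this, integrate the later data first and use $\int\sup\ge\sup\int$. In particular, repeating the last parameter does not decrease the PC.
\end{remark}

Next we define the Gaussian limit of the PC. Let $W$ be a standard Brownian motion in $\R^d$. A \emph{step path} on $[0,T]$ is a finite sum $h(s)=\sum_ia_i1\{s\ge s_i\}$ with distinct $s_i\in[0,T]$ and $a_i\in\R^d$. Put
\[
\|h\|=\sum_i|a_i|,\qquad \Lambda_T(h)=\sum_ia_i\cdot\big(W(T)-W(s_i)\big)-\frac12\int_0^T|h|^2ds .
\]

\begin{definition}
With suprema taken over step paths on $[0,T]$, let
\[
G(T,v)=\E\sup_{\|h\|\le v}e^{\Lambda_T(h)},\qquad
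\Pi_\lambda(T)=\E\sup_he^{\Lambda_T(h)-\lambda\|h\|},\qquad \Gamma(v)=G(1,v).
\]
\end{definition}

The quantity $G$ is finite because $\Lambda_T(h)\le2\|h\|\max_{s\le T}|W(s)|$. By the Cameron--Martin formula, such expectations do not change when $\Lambda_T(h)$ is replaced by $\Lambda_T(a+h)$ for a constant $a$. We call this \emph{shift invariance}.

\begin{lemma}\label{lm:kappa}
The limit $\kappa=\lim_{v\to\infty}v^{-2/3}\log\Gamma(v)$ exists in $(0,\infty]$. If $\kappa<\infty$ and $t_*:=4\kappa^3/27$, then for all $T,v,\lambda>0$,
\begin{equation}\label{eq:legendre}
\log G(T,v)\le\kappa(v^2T)^{1/3}\le\frac{t_*T}{\lambda^2}+\lambda v,
\qquad\lim_{T\to\infty}\frac{\log\Pi_\lambda(T)}T=\frac{t_*}{\lambda^2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Brownian scaling gives $G(T,v)=\Gamma(v\sqrt T)$. The continuation rule and shift invariance give $G(T+T',v+v')\ge G(T,v)G(T',v')$. Hence $\log\Gamma(T^{3/2})=\log G(T,T)$ is positive and superadditive. By Fekete's lemma, $\kappa$ exists and equals $\sup_vv^{-2/3}\log\Gamma(v)$, which is the first inequality. The second follows from $\max_{b>0}(\kappa b^{2/3}-\lambda b)=t_*/\lambda^2$. Finally, for every $b>0$,
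\[
e^{-\lambda bT}G(T,bT)\le\Pi_\lambda(T)\le\sum_{k\ge1}e^{-\lambda(k-1)}G(T,k).
\]
Optimize $b$ on the left. On the right, apply the two inequalities with $\lambda'<\lambda$, and let $\lambda'\uparrow\lambda$ after $T\to\infty$.
\end{IEEEproof}

\section{Linear Form of NML Code Length}
In this section $p_\theta$ is the normal density on $\R^d$ with mean $\theta$ and covariance $\delta^{-1}\Id$. Let $\mathcal C$ be the set of convex functions $\phi:\R^d\to\R$ that have a Lipschitz gradient and tend to $+\infty$ at infinity. Let $\mathcal C_1$ consist of those with $|\nabla\phi|\le1$. Every $\phi\in\mathcal C$ grows at least linearly, and its Hessian exists almost everywhere and is bounded.

For $\phi_0\in\mathcal C$, define the \emph{luckiness parametric complexity} \cite{Gru}
\[
\LPC_n=\int\max_{\theta^n}\Big[e^{-\phi_0(\theta_1)-\sum_{i<n}|\theta_{i+1}-\theta_i|}\prod_{i=1}^np_{\theta_i}(y_i)\Big]dy^n .
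\]
Unlike in \cite{SY}, the luckiness is inside the maximum. By rescaling, unit covariance with penalty coefficient $\lambda$ corresponds to $\delta=\lambda^{-2}$.

Define $\sigma_j$ by $\det(\Id+sH)=\sum_{j=0}^ds^j\sigma_j(H)$. For a vector $f=(f_0,\dots,f_d)$ of continuous functions of $x\in[0,\infty)$ with polynomial growth, put
\begin{equation}\label{eq:Z}
Z_f(\phi)=\sum_{j=0}^d\int f_j\big(\tfrac12|\nabla\phi|^2\big)\,\sigma_j(\nabla^2\phi)\,e^{-\phi}\,d\theta .
\end{equation}
All $\sigma_j(\nabla^2\phi)$ are nonnegative. For $\phi\in\mathcal C_1$ only the values of $f$ on $[0,\frac12]$ matter, and no growth condition is needed.

We use three linear operators. With $\zeta$ standard normal in $\R^d$, let
\[
(Pf)_i\big(\tfrac12|q|^2\big)=\sum_{j=i}^d\binom{d-i}{j-i}\delta^{j-i}\,\E f_j\big(\tfrac12|q+\sqrt\delta\,\zeta|^2\big).
\]
In the Fourier variable $\omega$ dual to $q$, this is multiplication by $e^{-\delta|\omega|^2/2}$ and by a constant triangular matrix. For a scalar function $g$, let
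\[
(Ng)_j=2xD^jg-jD^{j-1}g\quad(0\le j\le d),\qquad D=-\frac d{dx}.
\]
Throughout, a term carrying the factor $j$ is absent when $j=0$. Finally, set $\gamma_j=f_j(\frac12)+j\gamma_{j-1}$ for $0\le j\le d$, and let
\[
g_f(x)=\sum_{j=0}^d\gamma_j\frac{(\frac12-x)^j}{j!},\qquad Rf=(f-Ng_f)\,1\{x<\tfrac12\}.
\]
Since $D^jg_f(\frac12)=\gamma_j$, we have $Ng_f(\frac12)=f(\frac12)$.

\begin{theorem}\label{th:exact}
Let $f^\circ_j(x)=\delta^{d-j}(2\pi\delta)^{-d/2}e^{-x/\delta}$. For the normal location family, for all $d,n\ge1$, $\delta>0$ and $\phi_0\in\mathcal C$,
\[
\LPC_n=Z_{(PR)^{n-1}f^\circ}(\phi_0).
\]
\end{theorem}

The proof uses two lemmas. The first gives a linear relation among the integrals \eqref{eq:Z}.

\begin{lemma}\label{lm:null}
For $\phi\in\mathcal C$ and every polynomial $g$, we have $Z_{Ng}(\phi)=0$. For $\phi\in\mathcal C_1$,
\begin{equation}\label{eq:mass}
|Z_f(\phi)|\le e\max_{j,\;x\le1/2}|f_j(x)|\int e^{-\phi}d\theta.
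\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $x=\frac12|\nabla\phi(\theta)|^2$ and $J(s)=\det(\Id+s\nabla^2\phi(\theta))$. For $s>0$, let $\phi^s(\eta)=\min_\theta[\phi(\theta)+|\eta-\theta|^2/(2s)]$. The minimizer satisfies $\eta=\theta+s\nabla\phi(\theta)$, which defines a bi-Lipschitz bijection of $\R^d$. Moreover, $\phi^s(\eta)=\phi(\theta)+sx$ and $\partial_s\phi^s(\eta)=-x$. A change of variables gives
\begin{equation}\label{eq:moreau}
\int e^{-\phi^s}d\eta=\int e^{-\phi-sx}J(s)\,d\theta .
\end{equation}
We differentiate in $s$, which the exponential decay of the integrands permits. After the same change of variables, the left side yields $\int xe^{-\phi-sx}J\,d\theta$. The right side yields $\int e^{-\phi-sx}(J'-xJ)\,d\theta$. Therefore
\[
\int e^{-\phi-sx}\big(2xJ(s)-J'(s)\big)\,d\theta=0 .
\]
This is $Z_{Ng}(\phi)=0$ for $g=e^{-sx}$. Differentiating repeatedly in $s$ and letting $s\downarrow0$ gives the claim for all monomials.

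If $\phi\in\mathcal C_1$, then $x\le\frac12$ and $\phi^1\ge\phi-\frac12$. Thus \eqref{eq:moreau} gives $\int e^{-\phi}J(1)\le e\int e^{-\phi}$, which implies \eqref{eq:mass}.
\end{IEEEproof}

Let $\xi_k=W(k\delta)-W((k-1)\delta)$, and define
\begin{equation}\label{eq:dp}
\psi_k(\theta)=\phi_{k-1}(\theta)-\theta\cdot\xi_k+\frac\delta2|\theta|^2,\qquad
\phi_k(\theta)=\min_{\theta'}\big[\psi_k(\theta')+|\theta-\theta'|\big].
\end{equation}

\begin{lemma}\label{lm:step}
For $k\ge1$ we have $\phi_k\in\mathcal C_1$. Let $g$ be a polynomial with $Ng(\frac12)=f(\frac12)$, and put $r^-=(f-Ng)1\{x<\frac12\}$ and $r^+=(f-Ng)1\{x>\frac12\}$. Then
\[
\E[Z_f(\phi_k)\mid\phi_{k-1}]=Z_{Pr^-}(\phi_{k-1})=Z_{Pf-Pr^+}(\phi_{k-1}).
\]
\end{lemma}
\begin{IEEEproof}
The function $\psi_k$ is strongly convex and lies in $\mathcal C$. Hence $\phi_k$ is convex, $1$-Lipschitz, and bounded below by $|\theta|$ minus a constant. Its Legendre transform is that of $\psi_k$ restricted to the unit ball. This transform is strongly convex, so $\nabla\phi_k$ is Lipschitz and $\phi_k\in\mathcal C_1$.

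The minimizer $\theta'$ in \eqref{eq:dp} equals $\theta$ exactly when $|\nabla\psi_k(\theta)|\le1$. We always have $\nabla\phi_k(\theta)=\nabla\psi_k(\theta')$, and this is a unit vector if $\theta'\ne\theta$. Thus $\phi_k=\psi_k$ on the open set $\{|\nabla\psi_k|<1\}$, and $|\nabla\phi_k|=1$ outside it. Since $f-Ng$ vanishes at $\frac12$, Lemma~\ref{lm:null} gives
\[
Z_f(\phi_k)=Z_{f-Ng}(\phi_k)=Z_{r^-}(\psi_k)=Z_{f-r^+}(\psi_k).
\]
It remains to show that $\E[Z_f(\psi_k)\mid\phi_{k-1}]=Z_{Pf}(\phi_{k-1})$ for every $f$. Take the expectation inside the integral over $\theta$. The factor $e^{\theta\cdot\xi_k-\delta|\theta|^2/2}$ moves the mean of $\xi_k$ to $\delta\theta$. Under the new law, $\nabla\psi_k(\theta)$ is distributed as $\nabla\phi_{k-1}(\theta)+\sqrt\delta\,\zeta$. Also $\nabla^2\psi_k=H+\delta\Id$ with $H=\nabla^2\phi_{k-1}$, and $\sigma_j(H+\delta\Id)=\sum_{i\le j}\binom{d-i}{j-i}\delta^{j-i}\sigma_i(H)$. These two facts produce $P$.
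\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:exact}]
Under $p_0$, the variable $\delta y_k$ has the law of $\xi_k$, and $p_\theta/p_0$ becomes $e^{\theta\cdot\xi_k-\delta|\theta|^2/2}$. Maximizing over $\theta_1,\dots,\theta_n$ in turn gives $\LPC_n=\E e^{-\min\psi_n}$.

Given $\phi=\phi_{n-1}$, change variables from $\xi_n$ to the minimizer $\theta$ of $\psi_n$, so that $\xi_n=\nabla\phi(\theta)+\delta\theta$. This is the passage from data to estimator used in \cite{HY,SY}. It gives
\[
\E[e^{-\min\psi_n}\mid\phi]=(2\pi\delta)^{-d/2}\int e^{-\phi-|\nabla\phi|^2/(2\delta)}\det(\nabla^2\phi+\delta\Id)\,d\theta=Z_{f^\circ}(\phi).
\]
Now apply Lemma~\ref{lm:step} $n-1$ times, each time with $g=g_f$.
\end{IEEEproof}

\section{Asymptotic Formula}
We return to general models and impose the following conditions.

\begin{assumption}\label{as:main}
\begin{enumerate}
\item The set $\Theta\subset\R^d$ is compact with nonempty interior. For $\theta$ in an open neighborhood of $\Theta$, the densities $p_\theta$ are positive, and $\ell(\theta,y)=\log p_\theta(y)$ is twice continuously differentiable in $\theta$.
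\item For each $a\in\Theta$ there is $\varepsilon>0$ such that $\E_ae^{\varepsilon M_a}<\infty$, where
\[
M_a(y)=\sup_{|\theta-a|\le\varepsilon}\big(|\nabla\ell(\theta,y)|+\|\nabla^2\ell(\theta,y)\|\big).
\]
\item The Fisher information $I(\theta)$ is positive definite on $\Theta$.
\item We have $\rho(\theta,\theta')\ge c|\theta-\theta'|$, and $\rho(\theta,\theta')/|I(\theta)^{1/2}(\theta'-\theta)|\to1$ uniformly as $|\theta'-\theta|\to0$. The main example is the Fisher--Rao distance.
\end{enumerate}
\end{assumption}

Near $a$ we have $p_\theta\le p_ae^{|\theta-a|M_a}$. It follows that $\int\sup_\Theta p_\theta\,dy<\infty$, that $I$ is continuous, and that $\E_\theta\nabla\ell=0$ and $\E_\theta\nabla^2\ell=-I(\theta)$.

To state the constant, write $(b)_k=b(b+1)\cdots(b+k-1)$ and define
\[
\alpha(t)=\sum_{k\ge0}\frac{(t/2)^k}{k!\,(d/2)_k},\qquad\beta(t)=2t\alpha'(t),\qquad\pi_j(z)=z^j-j(d+1-j)z^{j-1}.
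\]
Here $\alpha(u^2/2)$ is a constant multiple of $u^{1-d/2}I_{d/2-1}(u)$, where $I_\nu$ is the modified Bessel function. With $[z^k]$ denoting the Taylor coefficient at $z=0$, let
\begin{equation}\label{eq:Delta}
\Delta_d(t)=\det\Big([z^k]\big\{\pi_{j+1}(z)\,\alpha(t-z)+(d-j)\,\pi_j(z)\,\beta(t-z)\big\}\Big)_{j,k=0}^{d-1}.
\end{equation}

\begin{theorem}[Asymptotic formula for drifting parameters]\label{th:main}
The function $\Delta_d$ has a largest real zero, which is positive. Write it as $u_d^2/2$ with $u_d>0$. Fix a model satisfying Assumption~\ref{as:main}, and let $V=V_n$ satisfy $V\sqrt n\to\infty$ and $V/n\to0$. Then
\[
\log\PC_n(V)=\frac d2\log n+\Big(\frac32+o(1)\Big)(u_dV)^{2/3}n^{1/3}.
\]
\end{theorem}

\begin{corollary}\label{co:adapt}
Under Assumption~\ref{as:main}, there is a code for each $n$, not depending on $V$, whose worst-case regret over paths of length at most $V$ obeys the same formula for every such sequence $V_n$.
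\end{corollary}

We write $K=(nV^2)^{1/3}$, so that $K\to\infty$ and $K/n\to0$. Subsection~\ref{ss:red} proves that $\kappa<\infty$ and
\begin{equation}\label{eq:univ}
\log\PC_n(V)=\tfrac d2\log n+(\kappa+o(1))K .
\end{equation}
Subsection~\ref{ss:const} calculates $\kappa$.

\subsection{Reduction to the Gaussian Limit}\label{ss:red}
Let $\Gamma^0(v)$ be defined as $\Gamma(v)$, with the supremum restricted to \emph{loops}, that is, to step paths with $h(1)=0$.

\begin{lemma}\label{lm:lan}
Fix $v>0$ and let $a_m\to a$ in $\Theta$. Consider the paths
\[
\theta_i=a_m+m^{-1/2}I(a)^{-1/2}h\big(\tfrac{i-1}m\big),\qquad1\le i\le m,
\]
where $\|h\|\le v$ and the jump times of $h$ lie in $\{0,\frac1m,\dots,1\}$. These paths may leave $\Theta$. Their PC tends to $\Gamma(v)$ as $m\to\infty$. If only loops are allowed, it tends to $\Gamma^0(v)$.
\end{lemma}
\begin{IEEEproof}
After a linear change of parameter, $I(a)=\Id$. Draw $y_1,\dots,y_m$ independently from $p_{a_m}$. The PC is $\E e^{X_m}$, where $X_m$ is the supremum of the log-likelihood ratio. For some $\varepsilon'>0$, the moments $\E_{a_m}e^{\varepsilon'M_a}$ are bounded for large $m$.

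Let $S$ be the linear interpolation of $k/m\mapsto m^{-1/2}\sum_{i\le k}\nabla\ell(a_m,y_i)$. The total variation of $hh^\top$ is at most $2v^2$. By Taylor's formula and summation by parts, the log-likelihood ratio therefore differs from $\int h\cdot dS-\frac12\int|h|^2$ by at most
\[
Cv^2\max_k\Big\|\frac1m\sum_{i\le k}\big(\nabla^2\ell(a_m,y_i)+\Id\big)\Big\|
+\frac{v^2}m\sum_{i\le m}\ \sup_{|\theta-a_m|\le v/\sqrt m}\big\|\nabla^2\ell(\theta,y_i)-\nabla^2\ell(a_m,y_i)\big\|.
\]
The first term tends to $0$ in probability by Kolmogorov's inequality. The mean of the second tends to $0$ by dominated convergence.

By Donsker's theorem for triangular arrays, $S$ converges in law to $W$. Rounding jump times to the grid changes $\int h\cdot dS-\frac12\int|h|^2$ by at most $v\max_{|s-s'|\le1/m}|S(s)-S(s')|+v^2/m$. The supremum without the grid restriction is a $2v$-Lipschitz function of $S$ in the uniform norm. Hence $X_m$ converges in law to $\sup_h\Lambda_1(h)$.

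Finally, $X_m\le2v\max|S|+v^2m^{-1}\sum_iM_a(y_i)$. Both terms have bounded exponential moments of any fixed order for large $m$, the first by Doob's inequality. Thus $e^{X_m}$ is uniformly integrable, and the expectations converge.
\end{IEEEproof}

\subsubsection{Lower Bound}
We first show that loops have the same growth rate as general paths. For $v\ge1$, cover the ball of radius $v$ by $Cv^d$ unit balls. For one of them, say $E$, the paths with $\|h\|\le v$ and $h(1)\in E$ contribute at least $\Gamma(v)/(Cv^d)$. By symmetry the same holds for $-E$. Concatenate the two sets and close each path with a jump of size at most $2$. The continuation rule and scaling give
\[
\Gamma^0\big(\sqrt2\,(2v+2)\big)\ge\big(\Gamma(v)/(Cv^d)\big)^2 .
\]
Since $\Gamma^0\le\Gamma$, it follows that $w^{-2/3}\log\Gamma^0(w)\to\kappa$ as $w\to\infty$.

Let $\Theta_0$ be a closed ball in the interior of $\Theta$, with center $a_0$. The constant paths in $\Theta_0^m$ have PC at least $cm^{d/2}$. Indeed, the statistic $\nabla\ell(a_0,y)$ has bounded variance under $p_\theta$ for $\theta$ near $a_0$. Its mean is continuously differentiable in $\theta$, with invertible derivative $I(a_0)$ at $a_0$. We can thus find $cm^{d/2}$ parameters whose means are separated by a large multiple of $m^{-1/2}$. Chebyshev's inequality for the sample mean assigns them disjoint events, each of probability at least $\frac12$.

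Fix $w>0$, and set $k=\lfloor K/(w+2)^{2/3}\rfloor$ and $m=\lfloor n/(k+1)\rfloor$. Then $k,m\to\infty$, and $k(w+1)m^{-1/2}\le V$ for large $n$. By Lemma~\ref{lm:lan} and compactness, for large $m$ and all $a\in\Theta_0$, the paths in $\Theta^m$ with
\[
\len(a,\theta_1,\dots,\theta_m,a)\le(w+1)m^{-1/2}
\]
have PC at least $\Gamma^0(w)/2$. Start with $m$ copies of some $a\in\Theta_0$ and continue with $k$ such blocks. Remark~\ref{rm:rules} gives $\PC_n(V)\ge cm^{d/2}(\Gamma^0(w)/2)^k$. Since $\log m=\log n-o(K)$, letting $n\to\infty$ and then $w\to\infty$ yields
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}K^{-1}\big(\log\PC_n(V)-\tfrac d2\log n\big)\ge\kappa .
\end{equation}

\subsubsection{Upper Bound}
Define
\[
F_m(v)=\sup_{a\in\Theta}\PC\big\{\theta^m\in\Theta^m:\ |\theta_1-a|\le m^{-1/2},\ \len(\theta^m)\le vm^{-1/2}\big\}.
\]
These paths stay within $C(1+v)m^{-1/2}$ of $a$. With $c_0=1+\max_\Theta\|I\|^{1/2}$, Lemma~\ref{lm:lan} and compactness give
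\begin{equation}\label{eq:Flim}
\limsup_{m\to\infty}F_m(v)\le\Gamma(v+c_0).
\end{equation}
Also $F_m(v)\le(\int\sup_\Theta p_\theta\,dy)^m$, so $\sup_mF_m(v)<\infty$ for each $v$.

To control blocks that use a large share of the length, we show that for some constant $A$,
\begin{equation}\label{eq:crude}
\log F_m(v)\le Av^{3/4}\qquad(m\ge1,\ v\ge1).
\end{equation}
Let $m\ge9$ and $m'=\lceil m/2\rceil$, so that $\sqrt{m'/m}\le\frac34$. Pad a path to $2m'$ entries and split it into halves. The second half starts within $m'^{-1/2}$ of one of $Cv^d$ points of $\Theta$. The halves have lengths at most $v_1m'^{-1/2}$ and $v_2m'^{-1/2}$ for some positive integers with $v_1+v_2\le\frac34v+2$. Hence
\[
F_m(v)\le Cv^{d+2}\max_{v_1,v_2}F_{m'}(v_1)F_{m'}(v_2).
\]
Since $2^{1/4}(3/4)^{3/4}<0.96$, there is $v_0$ such that for $v\ge v_0$,
\[
v_1^{3/4}+v_2^{3/4}\le0.97\,v^{3/4},\qquad\log(Cv^{d+2})\le0.03\,v^{3/4}.
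\]
Choose $A\ge1$ so that \eqref{eq:crude} holds whenever $v\le v_0$ or $m\le8$. Induction on $m$ then proves it in general.

Now fix $w\ge1$, and set $k=\lceil K/w^{2/3}\rceil$ and $m=\lceil n/k\rceil$. Then $m\to\infty$ and $\sqrt m\,V/k\to w$. Pad a path of length at most $V$ to $km$ entries and split it into $k$ blocks. Let $v_b$ be the least integer exceeding $\sqrt m$ times the length of block $b$, counting the step into the next block. For large $n$ we have $\sum_bv_b\le k(w+2)$. Thus there are at most $(e(w+2))^k$ possible vectors $(v_b)$, and $\prod_bv_b\le(w+2)^k$.

Round the first point of each block to a maximal $m^{-1/2}$-separated subset of $\Theta$. There are at most $Cm^{d/2}$ possibilities for the first block. Given $v_b$ and the rounded point of block $b$, there are at most $Cv_b^d$ possibilities for block $b+1$. Remark~\ref{rm:rules} gives
\begin{equation}\label{eq:block}
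\log\PC_n(V)\le\frac d2\log n+Ck\log(w+2)+\max_{(v_b)}\sum_{b=1}^k\log F_m(v_b),
\end{equation}
with $C$ independent of $w$. For $w=1$, \eqref{eq:crude} bounds the right side by $\frac d2\log n+O(K)$. Comparing with \eqref{eq:lower} for any one model, such as the normal location family, shows that $\kappa<\infty$.

Fix $\lambda>0$. For large $m$ and all integers $v\ge1$,
\[
\log F_m(v)\le t_*/\lambda^2+\lambda(v+c_0)+1 .
\]
This follows from \eqref{eq:crude} when $Av^{3/4}\le\lambda v$, and from \eqref{eq:Flim} and \eqref{eq:legendre} for the finitely many other $v$. Insert it in \eqref{eq:block} and choose $\lambda$ to minimize $t_*/\lambda^2+\lambda(w+2+c_0)$. We obtain
\[
\limsup_{n\to\infty}K^{-1}\big(\log\PC_n(V)-\tfrac d2\log n\big)\le w^{-2/3}\big[\kappa(w+2+c_0)^{2/3}+C\log(w+2)\big].
\]
Letting $w\to\infty$ proves \eqref{eq:univ}.

\subsection{Calculation of the Constant}\label{ss:const}
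We identify $t_*$ by letting $\delta\to0$ in the linear recursion. Fix $\phi_0\in\mathcal C_1$, let $0<\delta\le1$, and put $\mu_\delta(T)=\E\int e^{-\phi_{\lfloor T/\delta\rfloor}}d\theta$.

\begin{lemma}\label{lm:growth}
For every $t>t_*$ there is $C_t$, independent of $\delta$, such that $\mu_\delta(T)\le C_te^{tT}$. Moreover, $\liminf_{\delta\to0}\mu_\delta(T)\ge c\,\Pi_1(T)$ for all $T>0$.
\end{lemma}
\begin{IEEEproof}
Unrolling \eqref{eq:dp} gives, with $\theta_{k+1}=\theta$,
\[
e^{-\phi_k(\theta)}=\max_{\theta_1,\dots,\theta_k}\exp\Big(-\phi_0(\theta_1)+\sum_{i\le k}\big(\theta_i\cdot\xi_i-\tfrac\delta2|\theta_i|^2-|\theta_{i+1}-\theta_i|\big)\Big).
\]
Since $\phi_0$ grows at least linearly, $e^{-\phi_0(\theta_1)}\le C\sum_{a\in\mathbb Z^d}e^{-c|a|}e^{-|\theta_1-a|}$. Apply shift invariance to each summand and use $\|h\|\ge|h(k\delta)|$. For $0<\lambda<1$ this gives
\[
\mu_\delta(k\delta)\le C\,\E\int\sup_{h(k\delta)=\theta}e^{\Lambda_{k\delta}(h)-\|h\|}d\theta\le C\,\Pi_\lambda(k\delta)\int e^{-(1-\lambda)|\theta|}d\theta .
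\]
The upper bound follows from \eqref{eq:legendre} with $\lambda$ close to $1$.

For the lower bound, the Lipschitz property gives $\phi_0(\theta_1)\le\phi_0(0)+|\theta_1|$ and $\int e^{-\phi_k}\ge ce^{-\min\phi_k}$. Thus $\mu_\delta(k\delta)\ge c\,\E\sup_he^{\Lambda_{k\delta}(h)-\|h\|}$, where the jumps of $h$ lie on the grid $\delta\mathbb Z$. Continuity of $W$ and Fatou's lemma finish the proof.
\end{IEEEproof}

For $t>t_*$, define
\[
\langle f\rangle=\delta\sum_{k\ge0}e^{-tk\delta}\,\E Z_f(\phi_k).
\]
This linear functional is nonnegative on nonnegative $f$. By \eqref{eq:mass} and Lemma~\ref{lm:growth}, it satisfies $|\langle f\rangle|\le C\max_{j,\,x\le1/2}|f_j(x)|$ uniformly in $\delta$. Its limit is described by the operator and boundary functionals
\begin{align*}
(Lf)_j&=xf_j''+\tfrac d2f_j'+(d-j)f_{j+1}&&(0\le j\le d,\ f_{d+1}=0),\\
B_jf&=\big[f_{j+1}+f_j'-(j+1)f_j-jf_{j-1}'\big]_{x=1/2}&&(0\le j<d).
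\end{align*}

\begin{lemma}\label{lm:resolvent}
If $f$ is smooth, $B_jf=0$ for all $j<d$, and $t>t_*$, then $\langle(t-L)f\rangle\to Z_f(\phi_0)$ as $\delta\to0$.
\end{lemma}
\begin{IEEEproof}
First let $f$ be any smooth vector whose derivatives have polynomial growth. Taylor's formula gives $Pf=f+\delta Lf+O(\delta^2)$ uniformly on $[0,\frac12]$. With $g$ and $r^+$ as in Lemma~\ref{lm:step}, that lemma gives $\langle f\rangle=\delta Z_f(\phi_0)+e^{-t\delta}\langle Pf-Pr^+\rangle$. Hence
\begin{equation}\label{eq:weak}
\langle(t-L)f\rangle=Z_f(\phi_0)-e^{-t\delta}\delta^{-1}\langle Pr^+\rangle+O(\delta).
\end{equation}

Put $b_i=\delta^{-1}\langle P[(x-\frac12)_+^i\mathbf 1]\rangle$, where $\mathbf 1=(1,\dots,1)$. Taking $f=(x-\frac12)\mathbf 1$ and $g=0$ in \eqref{eq:weak} shows that $b_1=O(1)$. For $|q|\le1$,
\[
\big(\tfrac12|q+\sqrt\delta\,\zeta|^2-\tfrac12\big)_+\le\sqrt\delta\,|\zeta|+\tfrac\delta2|\zeta|^2,
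\]
so $b_3=O(\delta^{1/2})$. By positivity and the Cauchy--Schwarz inequality, $b_2\le\sqrt{b_1b_3}=O(\delta^{1/4})$.

Now let $f$ satisfy the boundary conditions. For any polynomial $g$, with $\gamma_j=D^jg(\frac12)$,
\[
(Ng)_j(\tfrac12)=\gamma_j-j\gamma_{j-1},\qquad(Ng)_j'(\tfrac12)=(j+2)\gamma_j-\gamma_{j+1}.
\]
Substitution shows that $B_jNg=0$. Take $g=g_f+b(\frac12-x)^{d+1}$ and $r=f-Ng$. Then $r(\frac12)=0$, and we choose the number $b$ so that $r_d'(\frac12)=0$. For $j<d$, the equation $B_jr=0$ reads $r_j'(\frac12)=jr_{j-1}'(\frac12)$. Hence $r'(\frac12)=0$.

Modify $f$ on $x>1$ so that $r$ has compact support. This changes neither $\langle(t-L)f\rangle$ nor $Z_f(\phi_0)$. Then $|r_j^+|\le C(x-\frac12)_+^2$, so the middle term on the right of \eqref{eq:weak} is $O(b_2)$ and tends to zero.
\end{IEEEproof}

Next we solve $Lf=tf$. The entire function $\Phi(t,x)=\alpha(2tx)$ satisfies
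\[
x\Phi_{xx}+\tfrac d2\Phi_x=t\Phi,\qquad\Phi(t,\tfrac12)=\alpha(t),\qquad\Phi_x(t,\tfrac12)=\beta(t).
\]
For $0\le k<d$, define
\[
f^{(k)}_j(x)=(d-j)!\,[z^k]\big\{z^j\,\Phi(t-z,x)\big\}\qquad(0\le j\le d).
\]
Then $Lf^{(k)}=tf^{(k)}$, $f^{(k)}_k=(d-k)!\,\Phi(t,\cdot)$, and $f^{(k)}_j=0$ for $j>k$. Direct substitution gives
\[
B_jf^{(k)}=(d-j-1)!\,[z^k]\big\{\pi_{j+1}(z)\,\alpha(t-z)+(d-j)\,\pi_j(z)\,\beta(t-z)\big\}.
\]
Therefore $\det(B_jf^{(k)})$ is a positive constant multiple of $\Delta_d(t)$.

\begin{lemma}\label{lm:nozero}
The function $\Delta_d$ has no real zero greater than $t_*$.
\end{lemma}
\begin{IEEEproof}
Suppose that $t>t_*$ is a zero. Then some real combination $f=\sum_{k\le l}c_kf^{(k)}$, with $l<d$ and $c_l\ne0$, satisfies all the boundary conditions. By Lemma~\ref{lm:resolvent}, $Z_f(\phi_0)=0$ for every $\phi_0\in\mathcal C_1$.

Take $\phi_0(\theta)=s\sqrt{|\theta|^2+\eta^2}$ with $0<s\le1$, and let $\eta\to0$. The Hessian has norm at most $s/|\theta|$, and $f_d=0$, so dominated convergence applies. It gives
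\[
0=\sum_{j\le l}f_j(s^2/2)\binom{d-1}j\int\Big(\frac s{|\theta|}\Big)^je^{-s|\theta|}d\theta
=Cs^{-d}\sum_{j\le l}f_j(s^2/2)\frac{s^{2j}}{j!}.
\]
By analyticity, $\sum_{j\le l}f_j(x)(2x)^j/j!=0$ for all $x>0$.

However, $\Phi(t,x)=\E\exp(2\sqrt{tx}\,U_1)$, where $U$ is uniform on the unit sphere of $\R^d$. Hence $|\partial_t^i\Phi|\le Cx^{i/2}\Phi$ for $x\ge1$ and $i<d$, and so $f_j=O(x^{(l-j)/2}\Phi)$. As $x\to\infty$, the terms with $j<l$ are $o(x^l\Phi)$, while the term with $j=l$ is a nonzero multiple of $x^l\Phi$. This is a contradiction.
\end{IEEEproof}

\begin{lemma}\label{lm:zero}
We have $\Delta_d(t_*)=0$.
\end{lemma}
\begin{IEEEproof}
Let $\mathbf e=(1,0,\dots,0)$, so that $L\mathbf e=0$. For complex $t$ with $t\Delta_d(t)\ne0$, Cramer's rule gives coefficients $c_k(t)$ such that $f^t=\mathbf e/t+\sum_kc_k(t)f^{(k)}$ satisfies the boundary conditions. We have $(t-L)f^t=\mathbf e$, and $Q(t)=Z_{f^t}(\phi_0)$ is analytic wherever $t\Delta_d(t)\ne0$. For real $t>t_*$, Lemmas~\ref{lm:resolvent} and~\ref{lm:nozero} give
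\[
Q(t)=\lim_{\delta\to0}\langle\mathbf e\rangle=\lim_{\delta\to0}\int_0^\infty e^{-tT}\mu_\delta(T)\,dT .
\]
By Lemma~\ref{lm:growth}, a subsequence of $\mu_\delta$ converges weak-$*$ in $L^\infty$ on every bounded interval. Its limit $\mu$ satisfies $c\,\Pi_1(T)\le\mu(T)\le C_te^{tT}$ almost everywhere, for each $t>t_*$. Thus the Laplace transform of $\mu$ equals $Q$ on $(t_*,\infty)$, and by \eqref{eq:legendre} its abscissa of convergence is exactly $t_*$.

Landau's theorem states that the Laplace transform of a nonnegative function has a singularity at its abscissa of convergence when that abscissa is finite \cite[Ch.~II, Thm.~5b]{Wid}. Hence $Q$ cannot be analytic at $t_*$. Since $t_*>0$, this forces $\Delta_d(t_*)=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main} and Corollary~\ref{co:adapt}]
By Lemmas~\ref{lm:nozero} and~\ref{lm:zero}, the largest real zero of $\Delta_d$ is $t_*=4\kappa^3/27>0$. Hence $\kappa=\frac32u_d^{2/3}$, and \eqref{eq:univ} is the claimed formula.

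For the corollary, mix the NML distributions for the lengths $j^{3/2}n^{-1/2}$, $j\ge1$, with weights $1/(j(j+1))$. The component $j=\lceil K\rceil$ covers all paths of length at most $V$, and its weight costs $O(\log K)=o(K)$. The theorem applied to this component gives the upper bound. No code has regret below $\log\PC_n(V)$.
\end{IEEEproof}

\section{Values of the Constant}
\subsection{Large Dimension}
\begin{proposition}
For all $d$ we have $u_d\ge d/2$, and $u_d/d\to1/2$ as $d\to\infty$.
\end{proposition}
\begin{IEEEproof}
Consider step paths with values $\theta_1,\dots,\theta_k$ on consecutive cells of length $\delta$, and put $\theta_0=0$. For $\tau_1,\dots,\tau_k>0$, Gaussian integration gives
\[
\E\max_{\theta^k}\exp\Big(\Lambda_{k\delta}(h)-\sum_i\frac{|\theta_i-\theta_{i-1}|^2}{2\tau_i}\Big)=\det(\Id+\delta\Sigma)^{d/2},\qquad\Sigma_{il}=\sum_{j\le\min(i,l)}\tau_j .
\]
By the Kalman recursion, the determinant is $\prod_i(1+\delta s_i)$, where $s_0=0$ and $s_i=\tau_i+s_{i-1}/(1+\delta s_{i-1})$. For any $a>0$, it is therefore the upper left entry of $A_k\cdots A_1$, where
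\[
A_i=\begin{pmatrix}1&a\delta\\0&1\end{pmatrix}\begin{pmatrix}1&0\\\tau_i/a&1\end{pmatrix}.
\]

For the lower bound, take $\tau_i=\tau=a^2\delta$ with $a\delta\le1$. The entry is then at least $\frac12(1+a\delta)^k$. Since $|z|\le|z|^2/(2\tau)+\tau/2$, we get $t_*\ge\frac d{2\delta}\log(1+a\delta)-\frac{a^2}2$. Taking $a=d/2$ and $\delta\to0$ gives $t_*\ge d^2/8$.

For the upper bound, fix $\varepsilon\in(0,1)$, and let $\lambda=1-\varepsilon$ and $a=d/(2\lambda^3)$. We have $\|A_i\|\le\exp(a\delta/2+\tau_i/(2a))$. For any $z\in\R^d$, the least integer $\tau>|z|/\lambda$ satisfies $\lambda|z|\ge|z|^2/(2\tau)+\lambda^2\tau/2-\frac12$. Summing over all positive integers $\tau_i$ bounds the grid version of $\Pi_\lambda(k\delta)$ by
\[
\Big(e^{1/2+da\delta/4}\sum_{\tau\ge1}e^{-(\lambda^2-\lambda^3)\tau/2}\Big)^k=\big(C_\varepsilon e^{d^2\delta/(8\lambda^3)}\big)^k .
\]
Split a general step path $h$ into its cell averages and its mean-zero parts on the cells. The path of averages has norm at most $\|h\|$, and the norms of the other parts sum to at most $2\|h\|$. The functional $\Lambda_{k\delta}$ splits accordingly into independent terms. Thus $\Pi_1(k\delta)$ is at most the last display times $\Pi_{\varepsilon/2}(\delta)^k$.

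A bounded centered Gaussian process satisfies $\E\exp\sup_h(X_h-\frac12\E X_h^2)\le\exp\E\sup_hX_h$ \cite{Vit}. With Doob's inequality this gives $G(\delta,v)\le e^{2v\sqrt{d\delta}}$. For $\delta=\varepsilon^2/(64d)$, it follows that $\Pi_{\varepsilon/2}(\delta)\le C_\varepsilon$. Hence $t_*\le d^2/(8\lambda^3)+C_\varepsilon d$, with $C_\varepsilon$ independent of $d$. Since $t_*=u_d^2/2$, both claims follow.
\end{IEEEproof}

\subsection{Examples}
Assumption~\ref{as:main} holds, with the Fisher--Rao distance, for every minimal exponential family on a compact full-dimensional subset of the interior of its natural parameter space. It also holds for models such as the Cauchy location-scale family on a compact full-dimensional parameter set. Table~\ref{tab} lists the constants.

\begin{table}[ht]
\caption{Constants in Theorem~\ref{th:main} (decimal values are numerical)}\label{tab}
\centering
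\begin{tabular}{llll}
\hline
$d$ & Examples, on compact parameter sets as above & $u_d$ & Coefficient of $V^{2/3}n^{1/3}$\\
\hline
1 & Bernoulli, Poisson, exponential & 1.200 & 1.694\\
2 & Normal mean and variance, gamma shape and scale & 1.888 & 2.292\\
3 & Four-letter alphabet & 2.52 & 2.78\\
$d\to\infty$ & & $\sim d/2$ & $\sim\frac32(d/2)^{2/3}$\\
\hline
\end{tabular}
\end{table}

\subsubsection{One Parameter}
With $t=u^2/2$, we have $\alpha=\cosh u$ and $\beta=u\sinh u$. Hence $\Delta_1=u\sinh u-\cosh u$, and $u_1$ is the positive solution of $u\tanh u=1$.

\subsubsection{Two Parameters}
Here $\alpha=I_0(u)$ and $\beta=uI_1(u)$, and their derivatives in $t$ are $I_1(u)/u$ and $I_0(u)$. Thus
\[
\Delta_2=\det\begin{pmatrix}2uI_1-2I_0&2I_1/u-I_0\\-2uI_1&uI_1\end{pmatrix}
=2I_1\big[(u^2+2)I_1-2uI_0\big].
\]
Expanding the bracket shows that $u_2$ is the unique positive solution of
\[
\sum_{k\ge1}\frac{2k^2-1}{k!\,(k+1)!}\Big(\frac u2\Big)^{2k}=1 .
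\]

\section{Conclusion}
For smooth models on compact parameter sets, we determined the leading cost of allowing the parameter to drift along a path of Fisher length $V$, when $n^{-1/2}\ll V\ll n$. The cost depends on the model only through the number of parameters, and its constant comes from an exact linear recursion for the normal family. Our formula keeps the model fixed and gives no rate for its $o(1)$ term. It also does not cover parameter sets that reach a singularity of the Fisher information, such as the closed probability simplex.

\begin{thebibliography}{99}
\bibitem{Sht} Yu.~M. Shtarkov, ``Universal sequential coding of single messages,'' \emph{Probl. Inf. Transm.}, vol.~23, 1987.
\bibitem{Ris} J.~Rissanen, ``Fisher information and stochastic complexity,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{SY} A.~Suzuki and K.~Yamanishi, ``Exact calculation of normalized maximum likelihood code length using Fourier analysis,'' arXiv:1801.03705, 2018.
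\bibitem{Mer} N.~Merhav, ``On the minimum description length principle for sources with piecewise constant parameters,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
\bibitem{KR} W.~M. Koolen and S.~de Rooij, ``Universal codes from switching strategies,'' arXiv:1311.6536, 2013.
\bibitem{BW} D.~Baby and Y.-X. Wang, ``Optimal dynamic regret in exp-concave online learning,'' in \emph{Proc. COLT}, 2021.
\bibitem{ZZS} Y.-J. Zhang, P.~Zhao, and M.~Sugiyama, ``Non-stationary online learning for curved losses: Improved dynamic regret via mixability,'' in \emph{Proc. ICML}, 2025, arXiv:2506.10616.
\bibitem{Li} Y.~Li \emph{et al.}, ``Dimension-optimal dynamic regret in exp-concave online learning,'' arXiv:2610.20187, 2026.
\bibitem{ZWZJ} Y.-J. Zhang, Y.-X. Wang, P.~Zhao, and K.~Jamieson, ``Universal dynamic portfolios,'' arXiv:2609.34643, 2026.
\bibitem{HY} S.~Hirai and K.~Yamanishi, ``Efficient computation of normalized maximum likelihood codes for Gaussian mixture models with its applications to clustering,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
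\bibitem{Vit} R.~A. Vitale, ``The Wills functional and Gaussian processes,'' \emph{Ann. Probab.}, vol.~24, 1996.
\bibitem{Mou} J.~Mourtada, ``Universal coding, intrinsic volumes, and metric complexity,'' arXiv:2303.07279, 2023.
\bibitem{GV} F.~Gao and R.~A. Vitale, ``Intrinsic volumes of the Brownian motion body,'' \emph{Discrete Comput. Geom.}, vol.~26, 2001.
\bibitem{KZ} Z.~Kabluchko and D.~Zaporozhets, ``Intrinsic volumes of Sobolev balls with applications to Brownian convex hulls,'' arXiv:1404.6113, 2014.
\bibitem{Joh} N.~A. Johnson, ``A dynamic programming algorithm for the fused lasso and $L_0$-segmentation,'' \emph{J. Comput. Graph. Statist.}, vol.~22, 2013.
\bibitem{CLM} A.~Colesanti, M.~Ludwig, and F.~Mussnig, ``Hessian valuations,'' \emph{Indiana Univ. Math. J.}, vol.~69, 2020.
\bibitem{vdV} A.~W. van der Vaart, \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{Pic} J.~Pickands III, ``Upcrossing probabilities for stationary Gaussian processes,'' \emph{Trans. Amer. Math. Soc.}, vol.~145, 1969.
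\bibitem{Gru} P.~D. Gr\"unwald, \emph{The Minimum Description Length Principle}. MIT Press, 2007.
\bibitem{Wid} D.~V. Widder, \emph{The Laplace Transform}. Princeton University Press, 1941.
\end{thebibliography}
\end{document}
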